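# Homogeneous Control Systems That Are Stabilizable but Have No Fast, Global or Discretely Homogeneous Static Stabilizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** A locally asymptotically stable homogeneous vector field is globally stable, and its degree determines its convergence rate. This paper shows that neither principle holds for stabilizability by static feedback. In every dimension $n\ge5$ we construct two single-input control-affine homogeneous systems, smooth away from the origin. The first is globally stabilizable by continuous feedback, yet every static feedback converges more slowly than a rate prescribed in advance. In particular, no feedback makes it uniformly finite-time, exponentially or nearly fixed-time stable. The second is equally slow, and is semiglobally but not globally stabilizable. Neither has a discretely homogeneous stabilizer. The negative statements cover all measurable locally bounded feedbacks, including quantized ones, with Filippov solutions. We then prove that a control-affine homogeneous system has a discretely homogeneous stabilizer if and only if some sector-bounded local stabilizer tolerates small sector-bounded measurement errors and disturbances. A three-dimensional example shows that discrete homogeneity cannot be replaced by continuous homogeneity in this equivalence.

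## I. Introduction

Two facts explain much of the use of homogeneity in control. For a homogeneous vector field, local asymptotic stability is global, and the sign of the degree decides between finite-time, exponential and nearly fixed-time convergence [2]–[5]. Both facts concern the closed loop. To apply them to a homogeneous plant, one needs a stabilizer that shares its symmetry, as in [6].

Such a stabilizer may not exist. Sepulchre and Aeyels [7] gave a controllable affine homogeneous system that has a continuous stabilizer but no homogeneous one; see also [8]. This excludes one design method. It does not say whether the *conclusions* of the method can be reached by some other feedback.

Zhou, Polyakov, Zheng and Nagahara [1] recently showed that both facts survive when the dilation group is replaced by a discrete subgroup. They start from a homogeneous stabilizer, and their discrete symmetry is produced by a quantizer. Their notion also suggests a repair for the example of [7]: cut a sufficiently thick shell out of an arbitrary local stabilizer and copy it to all scales. If this always worked, every stabilizable homogeneous plant could be stabilized globally, at the rate given by its degree.

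Positive results are known for other classes of controllers. Grüne [9] obtained homogeneous discontinuous feedbacks from asymptotic controllability, with solutions understood in the sampled sense. In [10], local stabilizability of a homogeneous system is shown to imply global stabilizability by *dynamic* feedback. To our knowledge, the corresponding questions for continuous static feedback, or static feedback with Filippov solutions, have not been answered. The topological conditions of [11]–[13] cannot separate these properties, since every locally stabilizable system satisfies them.

The contributions are the following.

1) *No rate from the degree.* For $n\ge5$, a globally stabilizable homogeneous plant can force every static feedback to be arbitrarily slow (Theorem 1).

2) *No passage from local to global.* For $n\ge5$, a homogeneous plant can be semiglobally stabilizable and have no global static stabilizer (Theorem 1).

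3) *When the repair works.* A discretely homogeneous stabilizer exists exactly when a sector-bounded local stabilizer tolerates sector-bounded measurement errors and disturbances (Theorem 2). No symmetry or convergence rate is assumed of that local stabilizer.

4) *Discrete symmetry achieves more than continuous symmetry.* A plant in $\mathbb R^3$ has discretely homogeneous stabilizers of every step, and no homogeneous one (Proposition 1).

The plants of Theorem 1 are $C^\infty$ away from the origin. They are neither analytic nor controllable.

The proof of Theorem 1 combines continuation of the fixed point index [15] with the fact that solutions of a scalar equation cannot cross. Non-crossing is a familiar way of forcing orbits [16]; here it compares one feedback with itself at different scales. The proof of Theorem 2 adapts two tools of automata theory: Büchi's use of Ramsey's theorem [17] and Shepherdson's treatment of two-way automata [18].

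Sections II and III fix the setting. Section IV contains the counterexamples, Section V the characterization, and Section VI the three-dimensional example. The longer proofs are in the Appendix.

*Notations:* $\partial_r$ is the coordinate vector field of a variable $r$; $\mathbb B$ is the closed unit ball of a tangent space; a prime denotes differentiation in the normalized time of Section III.

## II. Preliminaries on homogeneity

Fix a linear dilation $\mathbf d(r)=e^{rG}$ and a norm $\|x\|=\sqrt{x^\top Px}$, where $P\succ0$ and $PG+G^\top P\succ0$. Fix $\eta>0$ such that $\|\mathbf d(r)\|\le e^{\eta r}$ for $r\le0$; see [5]. For the standard dilation one can take $\eta=1$.

Let $S$ be the unit sphere. The map $(\theta,r)\mapsto\mathbf d(r)\theta$ is a diffeomorphism of the cylinder $\mathcal C=S\times\mathbb R$ onto $\mathbb R^n\setminus\{0\}$, and the canonical homogeneous norm is $\|x\|_{\mathbf d}=e^r$. We call $r$ the *height* and give $\mathcal C$ the product metric.

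A vector field is *$\mathbf d$-homogeneous of degree $\mu$* if $f(\mathbf d(r)x)=e^{\mu r}\mathbf d(r)f(x)$ for all $r$ and $x$. Restricting $r$ to $a\mathbb Z$ gives the *discrete dilation* $\mathfrak d$ of step $a>0$ [1]. The *polar-spherical quantizer* of [1] rounds $r$ to an arithmetic progression and $\theta$ to a finite subset of $S$.

## III. Problem formulation

A *homogeneous plant of degree $\mu$* is a system
$$\dot x=f(x)+\sum_{i=1}^m g_i(x)u_i,\qquad x\in\mathbb R^n,\tag{1}$$
where $f(0)=0$, and $f$ and $g_i$ are continuous and $\mathbf d$-homogeneous of degrees $\mu$ and $\mu-\nu_i$, with $\nu_i>0$.

A *feedback* is a measurable locally bounded map $u:\mathbb R^n\to\mathbb R^m$. Closed-loop solutions are Filippov solutions [14], which are the classical ones when $u$ is continuous. A *local (global) stabilizer* makes the origin locally (globally) asymptotically stable, all solutions being taken into account.

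Set $\xi=(\theta,r)$ and $u_i=e^{\nu_ir}v_i$, and introduce the *normalized time* $s$ by $ds=e^{\mu r}dt$. Away from the origin, (1) becomes
$$\xi'=X_0(\theta)+X(\theta)v(\xi),\qquad X=(X_1,\dots,X_m).\tag{2}$$
Conversely, smooth $r$-independent fields $X_0,\dots,X_m$ define a homogeneous plant whenever $\mu-\nu_i>-\eta$ for all $i$. This inequality gives continuity at the origin.

**Definition 1.** A feedback is *sector-bounded* if $v$ is bounded. It is *$\mathbf d$-homogeneous* if $v$ does not depend on $r$, and *$\mathfrak d$-homogeneous with step $a$* if $v$ is $a$-periodic in $r$.

A $\mathfrak d$-homogeneous feedback is sector-bounded. A sector-bounded feedback with $u(0)=0$ is continuous at the origin. It is a local stabilizer exactly when the solutions of (2) have two properties:

- **(S1)** for every $R$ there is $R'$ such that $r(0)\le R'$ implies $r(s)\le R$ for all $s\ge0$;
- **(S2)** there is $R_0$ such that $r(0)\le R_0$ implies $r(s)\to-\infty$.

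Let $\mathcal V_\epsilon(\xi)$ be the closed convex hull of the essential values of $v$ on the $\epsilon$-ball around $\xi$. An *$\epsilon$-solution* is a solution of
$$\xi'\in X_0(\theta)+X(\theta)\mathcal V_\epsilon(\xi)+\epsilon\mathbb B .\tag{3}$$
In the original coordinates, (3) models measurement errors whose homogeneous norm is a small multiple of $\|x\|_{\mathbf d}$, as in [1]. It also includes small additive disturbances that scale like $f$.

**Definition 2.** A feedback is *sector-robust* if it is sector-bounded and, for some $\epsilon>0$, its $\epsilon$-solutions satisfy (S1) and (S2).

Averaging $v$ against a smooth radial kernel of radius $\epsilon$ gives a smooth *mollification* with values in $\mathcal V_\epsilon$. Its solutions are $\epsilon$-solutions for $v$. We use the standard convergence theorem for differential inclusions.

**Lemma 1** ([14, §7]). *Let $\xi_k$ be $\epsilon_k$-solutions on $[0,s_k]$, with $\epsilon_k\to0$ and $s_k\to s_*\in(0,\infty]$. Suppose that they are uniformly bounded on each bounded time interval. Then a subsequence converges locally uniformly on $[0,s_*)$ to a Filippov solution.*

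**Lemma 2.** *Let $v$ be bounded and periodic in $r$, and let every solution of (2) satisfy $\inf_{s\ge0}r(s)=-\infty$. Then there are $\epsilon,C_1,C_2>0$ such that every $\epsilon$-solution satisfies*
$$r(s)\le r(0)+C_1-C_2s,\qquad s\ge0.\tag{4}$$

*Proof.* There are $\epsilon$ and $s_1$ such that every $\epsilon$-solution reaches the height $r(0)-1$ within time $s_1$. Otherwise, translate the offending initial points into one period and apply Lemma 1. This gives a solution with $r(s)\ge r(0)-1$ for all $s$, a contradiction. Since the speed is bounded, iteration gives (4). ∎

By periodicity, Lemma 2 applies to every $\mathfrak d$-homogeneous local stabilizer. Such a stabilizer is therefore global and sector-robust. It is uniformly finite-time for $\mu<0$, exponential for $\mu=0$ and nearly fixed-time for $\mu>0$ [1, Theorem 2]. The problem is to decide whether stabilizability alone yields any of these properties.

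## IV. Limits of static feedback

**Theorem 1.** *Let $n\ge5$ and $\mu>-\eta$, and let $T_N\ge e^{N^2}$, $N\ge5$, be arbitrary numbers. There are single-input homogeneous plants $\Sigma_1$ and $\Sigma_2$ of degree $\mu$ in $\mathbb R^n$, of class $C^\infty$ away from the origin, with the following properties.*

*(a) $\Sigma_1$ has a global stabilizer. For every compact set, $\Sigma_2$ has a local stabilizer whose basin contains that set. These stabilizers are continuous, sector-bounded and $C^\infty$ away from the origin.*

*(b) For either plant, every feedback and every $N\ge5$, each of the shells*
$$\{e^{-4N}\le\|x\|_{\mathbf d}\le e^{-N}\},\qquad\{e^{N}\le\|x\|_{\mathbf d}\le e^{4N}\}$$
*contains a closed-loop solution defined on a time interval of length $T_N$.*

*(c) For $\Sigma_2$, every feedback and every $\varrho>0$, some closed-loop solution stays forever in a compact subset of $\{\|x\|_{\mathbf d}\ge\varrho\}$. In particular, $\Sigma_2$ has no global stabilizer.*

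*(d) Neither plant has a $\mathfrak d$-homogeneous stabilizer, whatever the step.*

**Corollary 1.** *No feedback makes $\Sigma_1$ or $\Sigma_2$ locally exponentially stable, nearly fixed-time stable, or finite-time stable with settling time bounded near the origin. Moreover, given a function $\vartheta(t)\to0$, the plants can be chosen so that no feedback achieves $\|x(t)\|_{\mathbf d}\le\vartheta(t)$ for all solutions starting in a neighborhood of the origin.*

*Proof.* The inner shells in (b) exclude exponential and uniform finite-time stability. The outer shells exclude nearly fixed-time stability. For the last claim, take $T_N$ so large that $\vartheta(T_N)<e^{-4N}$. ∎

### A. Idea of the construction

The state contains a clock $\tau$, a constant parameter $y$, and two steered variables $p$ and $w$. During one stage of the clock only $w$ moves, and it obeys a scalar equation.

The plant forces the existence of solutions on which $w$ crosses upward at some height $r$, and then downward near the height $r+1$. An upward and a downward crossing cannot occur at the same $(y,p,r)$. In the simplest case, then, the feedback separates them by a threshold $p=c(r)$.

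Such a solution loses height only if, roughly,
$$\varphi(c(r+1))>\lambda\,\varphi(c(r)),$$
where $\varphi$ is a fixed function with values in $[0,1]$. For $\lambda=1$ this inequality has solutions on $\mathbb R$, but no periodic ones. For $\lambda=2$ it has solutions on every half-line $r\le R$, but none on $\mathbb R$. A further stage converts a small loss of height into a long delay.

The proofs below do not assume that a feedback has this threshold form.

### B. The plants

Let $\lambda\in\{1,2\}$. We use coordinates $\tau\in\mathbb T=\mathbb R/5\mathbb Z$, $y\in\mathbb R^{n-4}$ and $(p,w)\in\mathbb R^2$ on a tubular neighborhood of a circle in $S$. An advance of $\tau$ by $5$ is a *turn*. It consists of four stages:

| Stage | Range of $\tau$ | Variables that move, besides $\tau$ |
|---|---|---|
| 1 | $[0,1]$ | $w$ |
| 2 | $[1,2]$ | $r$ |
| 3 | $[2,4]$ | $p$ and $r$ |
| 4 | $[4,5]$ | $p$ |

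Choose smooth functions as follows.

- $\beta_i(\tau)\ge0$ is supported in the interior of stage $i$, and $\int\beta_1=\int\beta_2=\int\beta_4=\int_2^3\beta_3=1$.
- $\alpha(\tau)\in[0,1]$ is supported in $(3,4)$ and equals $1$ on $[3.25,3.75]$. On its support, $\beta_3>0$.
- $\sigma$ is odd and nondecreasing, and equals $1$ on $[1,\infty)$.
- $\varphi=0$ on $(-\infty,0]$, $\varphi=1$ on $[1,\infty)$, and $0<d\varphi/dp\le2$ on $(0,1)$.
- $\gamma(y)\in[0,1]$ satisfies $\gamma(0)=1$, and vanishes for $|y|\ge1/3$.
- $h(w)\in[0,2]$ is even, $h(1/2)=2$, and $h=0$ for $|w|\ge3/4$.
- $\kappa:[0,1]\to[0,1]$ is nondecreasing, vanishes only at $0$, and is so flat there that
$$\Theta_N:=\frac1{4\kappa(4/N)}\ge e^{4|\mu|N}T_N\qquad(N\ge5).\tag{5}$$
- $b(y,p,w)$ satisfies $|b|\le5$, satisfies $b\le-2$ for $|w|\le1/4$, and
$$b=\begin{cases}h(w)+1+\lambda\gamma(y)\varphi(p),&w\ge1/2,\\ h(w)-1-\varphi(p),&w\le-1/2.\end{cases}\tag{6}$$

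Put $c_0=\varphi^{-1}(1/2)$ and $\delta_0=1/100$. For $c\in(0,1)$ and $\delta\in(0,\delta_0]$, let $Y[c,\delta]$ be the vector field
$$\begin{aligned}
\tau'&=1-\gamma\alpha\,\big(1-\kappa(\varphi(p))\big),\qquad y'=0,\\
w'&=-5\beta_1\,\sigma\Big(4w-4\sigma\big(\tfrac{p-c}{\delta}\big)\Big),\\
p'&=-5\beta_3\,\sigma\big(\tfrac{p-2\delta}{\delta}\big)-5\beta_4\,\sigma\big(\tfrac{p-c+3\delta\sigma(4w)}{\delta}\big),\\
r'&=\beta_2\,b+\gamma\alpha\,\varphi(p)\,\kappa(\varphi(p)).
\end{aligned}\tag{7}$$
Define also
$$Y_1=(1-|y|^2)\big[\beta_1(4-w^2)\,\partial_w+(\beta_3+\beta_4)(4-p^2)\,\partial_p\big].$$

Let $\chi(y,p,w)\in[0,1]$ be smooth, equal to $1$ on $Q=\{|y|\le1,\ |p|\le2,\ |w|\le2\}$, and supported in $\{|y|\le2,\ |p|\le3,\ |w|\le3\}$. Extend it by zero to $S$. The plant $\Sigma_\lambda$ is (2) with
$$X_0=\chi\,Y[c_0,\delta_0]-(1-\chi)\,\partial_r,\qquad X_1=\chi\,Y_1,\tag{8}$$
and any input weight $\nu_1\in(0,\mu+\eta)$.

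We record three properties of (7).

**(P1)** For $|p|\ge3/2$ we have $p'=-5\operatorname{sign}(p)(\beta_3+\beta_4)$. For $|w|\ge3/2$ we have $w'=-5\operatorname{sign}(w)\beta_1$. Neither depends on $c$ or $\delta$.

**(P2)** Stage 2 adds $b(y,p,w)$ to $r$. Stage 3 adds an amount $\Delta\in[0,1]$, called the *toll*, which is at most the maximum of $\varphi(p)$ over $\tau\in[3,4]$. Indeed, $0\le r'\le\varphi(p)\tau'$ there. If $\gamma(y)=0$, the toll vanishes. These statements hold under any feedback on $\mathbb T\times Q\times\mathbb R$.

**(P3)** Let $c,\delta$ be constant during the stage considered, and let $|p|,|w|\le2$.

- If $\pm w\ge1/4$, stage 4 ends with $2\delta\le\mp(p-c)\le4\delta$.
- If $\pm(p-c)\ge\delta$, stage 1 ends with $3/4\le\pm w\le5/4$.
- The part $[2,3]$ of stage 3 ends with $\delta\le p\le3\delta$.

To see (P3), note that each equation has the form $z'=-5\beta\sigma((z-z_*)/\delta_1)$, with $\int\beta=1$ and $|z-z_*|\le5$ initially. The variable $z$ moves at speed $5\beta$ until it enters the invariant interval $|z-z_*|\le\delta_1$.

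### C. Proof of Theorem 1

Put $I=\mathbb R$ if $\lambda=1$, and $I=(-\infty,-2]$ if $\lambda=2$.

**Lemma 3.** *There are a bounded smooth $v$ and a constant $C$ such that every closed-loop solution of $\Sigma_\lambda$ with $r(0)+C\in I$ satisfies $r(s)\le r(0)+C$ for all $s\ge0$, and $r(s)\to-\infty$.*

The proof is given in Appendix A.

**Lemma 4.** *Let $v$ be any smooth function on $\mathcal C$. Let $R\in\mathbb R$, $N\ge5$ and $K=\{R-1\le r\le R+2N+2\}$. Suppose that no closed-loop solution of $\Sigma_\lambda$ stays in $K$ forever. Then some solution stays in $K$ for normalized time $\Theta_N$. If $\lambda=2$, some solution stays in $\{R-1\le r\le R+2\}$ for that time.*

The proof is given in Appendix B.

*Proof of Theorem 1.* (a) Lemma 3 gives a global stabilizer for $\Sigma_1$ and a local one for $\Sigma_2$. Translating $v$ in $r$ dilates the basin, so the basin can be made to contain any compact set.

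(b) For smooth $v$, Lemma 4 shows that $K$ always contains a solution of normalized duration $\Theta_N$. For an arbitrary feedback, apply this to mollifications and use Lemma 1. The choices $R=-3N-2$ and $R=N+1$ place $K$ inside the two shells. There $dt\ge e^{-4|\mu|N}ds$, so (5) gives the claim.

(c) Take $R=1+\ln\varrho$. For each $N$, apply Lemma 4 to mollifications and pass to a subsequence. By Lemma 1, either a Filippov solution stays in $K$ forever, or one stays in $\{R-1\le r\le R+2\}$ for time $\Theta_N$. If the first case occurs for some $N$, we are done. Otherwise, since $\Theta_N\to\infty$, Lemma 1 gives a solution that stays in $\{R-1\le r\le R+2\}$ forever.

(d) Under a $\mathfrak d$-homogeneous stabilizer, (4) bounds the normalized time spent in the inner shell by $O(N)$. The real time is then $O(Ne^{4|\mu|N})$, which contradicts (b) for large $N$. ∎

## V. Sector robustness and discrete homogeneity

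The stabilizers of Lemma 3 resolve the state with a relative precision that becomes infinitely fine near the origin. The next theorem shows that a lack of sector robustness is the only obstacle to discrete homogeneity.

**Theorem 2.** *For a homogeneous plant (1), the following are equivalent.*

*(i) There is a sector-robust feedback.*

*(ii) For some step, there is a continuous $\mathfrak d$-homogeneous global stabilizer that is $C^\infty$ away from the origin.*

*(iii) For some step, there are a continuous $\mathfrak d$-homogeneous feedback $u$ and a polar-spherical quantizer $\mathfrak q$ commuting with $\mathfrak d$ such that $u\circ\mathfrak q$ is a global stabilizer.*

*(iv) For some step, there is a $\mathfrak d$-homogeneous local stabilizer.*

*Proof.* The implication (i)⇒(ii) is proved in Appendix C.

The implication (ii)⇒(iii) follows the fine-quantization argument of [1]. Let $a$ be the step, and let $\epsilon$ be given by Lemma 2. Take a quantizer with radial step $a/k$, where $k$ is a large integer, and with a fine angular grid. It commutes with $\mathbf d(a)$. Since $v$ is bounded and uniformly continuous, the normalized form of $u\circ\mathfrak q$ is uniformly close to $v$. Its solutions are therefore $\epsilon$-solutions for $v$, and they satisfy (4).

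The implication (iii)⇒(iv) is immediate, and (iv)⇒(i) follows from Lemma 2. ∎

Thus a sector-robust local stabilizer, with no symmetry and no known rate, can be replaced by a global quantized stabilizer that has the rate determined by $\mu$. It also follows that $\Sigma_1$ and $\Sigma_2$ have no sector-robust feedback.

## VI. Example

Take the standard dilation in $\mathbb R^3$ with $P$ the identity, and let $e_1=(1,0,0)^\top$. For any degree $\mu>-1$, consider the plant
$$\theta'=\theta_2^2\,(e_1-\theta_1\theta)+\big[\theta_1+(\tfrac14-\theta_1^2)v\big]\,e_1\times\theta,\qquad r'=\tfrac12-\theta_1^2.\tag{9}$$

**Proposition 1.** *For every $a>0$, the feedback $v=\sin(2\pi r/a)$ is a $\mathfrak d$-homogeneous global stabilizer of (9). No $\mathbf d$-homogeneous feedback stabilizes (9).*

*Proof.* The closed loop defines a flow on the compact space $S\times(\mathbb R/a\mathbb Z)$, and $\theta_1'=\theta_2^2(1-\theta_1^2)\ge0$. Hence $\theta_1$ is constant on each limit set.

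Suppose that this constant lies in $(-1,1)$. On a solution in the limit set we then have $\theta_2\equiv0$ and $\theta_3\ne0$, so
$$\theta_1+(\tfrac14-\theta_1^2)\sin(2\pi r/a)\equiv0.$$
If $\theta_1^2\neq1/2$, then $r$ moves at a constant nonzero speed. Both $\theta_1$ and $\frac14-\theta_1^2$ would have to vanish, which is impossible. If $\theta_1^2=1/2$, the identity fails because $|\theta_1|>1/4$. Therefore $\theta_1^2\to1$ and $r'\to-1/2$, and Lemma 2 applies.

Now let $v$ be independent of $r$. Consider the arc $\theta_2=0$, $\theta_3>0$, $|\theta_1|\le1/2$. Along it, the Filippov values of the bracket in (9) form compact intervals that vary upper semicontinuously. At the two ends they are $\{-1/2\}$ and $\{1/2\}$. By connectedness, one of these intervals contains $0$. At that point there are solutions with constant $\theta$ and $r'\ge1/4$, starting at every height. The origin is unstable. ∎

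Here the height plays the role that time plays in periodic time-varying feedback [19]. Together with Theorem 1, the example gives the following.

**Corollary 2.** *For homogeneous plants, consider the existence of a $\mathbf d$-homogeneous stabilizer, of a $\mathfrak d$-homogeneous stabilizer, of a global stabilizer, and of a local stabilizer. Each property implies the next, and none of the three implications can be reversed in general. This holds both for continuous feedbacks and for measurable locally bounded ones.*

## VII. Conclusion

For static feedback with Filippov solutions, homogeneity of the plant guarantees neither a convergence rate nor the passage from local to global stabilizability. Both are recovered when a sector-robust local stabilizer exists, and that condition is equivalent to the existence of a discretely homogeneous stabilizer. We do not know whether the phenomena of Theorem 1 occur for $2\le n\le4$, for polynomial plants, or for small-time locally controllable plants.

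## Appendix

### A. Proof of Lemma 3

**The feedback.** Let $\ell(r)=1/(1+e^{-r})$ and $D(r)=\ell(r+1)-\lambda\ell(r)$. Then $D>0$ on $I$. Choose a smooth positive function $\delta_*\le\min\{\delta_0,\ell/50\}$ such that
$$\delta_*(\tilde r)\le D(r)/100\quad\text{whenever } r\in I,\ |\tilde r-r|\le5.$$
Let $\omega(y)\in[0,1]$ be smooth, equal to $1$ for $|y|\le1/3$ and to $0$ for $|y|\ge2/3$. Define smooth functions $c(y,r)\in(0,1)$ and $\delta(y,r)$ by
$$\varphi(c)=\omega\,\ell(r)+\tfrac12(1-\omega),\qquad\delta=\omega\,\delta_*(r)+(1-\omega)\delta_0 .$$
They satisfy $\delta\le\varphi(c)/50$.

The difference $Y[c,\delta]-Y[c_0,\delta_0]$ vanishes for $|y|\ge2/3$. By (P1), its $w$-component vanishes for $|w|\ge3/2$, and its $p$-component vanishes for $|p|\ge3/2$. The supports of the $\beta_i$ are disjoint. Hence the difference equals $vY_1$ for a bounded smooth $v$, which we cut off outside the support of $\chi$. The closed loop is
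$$\chi\,Y[c,\delta]-(1-\chi)\,\partial_r .$$

Where $\chi=0$, the variable $\theta$ is constant and $r'=-1$. All other solutions remain in $\{\chi>0\}$. In the time $\bar s=\int\chi\,ds$ they obey (7), with an extra nonpositive term in the equation for $r$. By (P2), the height grows by at most $6$ during any turn or part of a turn.

**Solutions with finitely many turns.** Suppose that the lifted clock has a finite limit. The contribution of $\chi Y[c,\delta]$ to $r'$ is bounded in absolute value by a constant times $\tau'$, so it is integrable. Thus $r\to-\infty$ unless $\int(1-\chi)\,ds<\infty$.

In the latter case $r$ converges and $\bar s\to\infty$. The limit of $\tau$ must then lie in the support of $\alpha$, where $\beta_3>0$. Since $\delta$ has a positive limit, the equation for $p$ eventually keeps $p$ above a positive constant. So $d\tau/d\bar s\ge\kappa(\varphi(p))$ is bounded away from zero, a contradiction. Hence $r\to-\infty$.

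**Completed turns.** By (P1), within three turns a solution reaches $\tau=4$ with $|p|,|w|\le2$, and these bounds persist. If $|y|\le1$, then $\chi=1$ from that moment on. If $|y|>1$, then $c$ and $\delta$ are constant, so the extra term only lowers $r$ and does not affect the other equations. It therefore suffices to study (7).

Divide the solution into *rounds*, each consisting of stages 4, 1, 2, 3 in this order. The height is constant during stages 4 and 1. By (P3):

- A round starting with $w\le-1/4$ has $2\delta\le p-c\le4\delta$ during stages 1 and 2, and ends with $w\ge3/4$. Call it an *up round*.
- A round starting with $w\ge1/4$ has $2\delta\le c-p\le4\delta$ during these stages, and ends with $w\le-3/4$. Call it a *down round*.

A round ending with $|w|\le1/4$ lowers $r$ by at least $1$, because $b\le-2$ and $\Delta\le1$.

The solution thus begins with a string of rounds, possibly empty or infinite, each of which lowers $r$ by at least $1$. After at most two further rounds, it consists of pairs formed by an up round and a down round.

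Consider such a pair starting at a height $r\in I$. Let $p_\pm$ be the values of $p$ in its two stages 2, and let $\Delta_\pm$ be its tolls. By (6), the down round starts at a height of at least $r+1$, and all heights lie in $[r-1,r+4]$. The net change of height is
$$E=\lambda\gamma\varphi(p_+)-\varphi(p_-)+\Delta_++\Delta_- .$$

If $|y|\ge1/3$, then $\gamma$ and the tolls vanish. Evaluating $c$ and $\delta$ at the start of the down round gives
$$E\le-\varphi(c)+8\delta\le-\tfrac12\min\{\ell(r),\tfrac12\}.$$

If $|y|\le1/3$, put $\bar\delta=D(r)/100$. By (P3), $p\le3\bar\delta$ at $\tau=3$. This bound persists until $\tau=4$, since $p'\le0$ whenever $p\ge2\delta$. Hence $\Delta_\pm\le6\bar\delta$, and
$$E\le\lambda\big(\ell(r)+8\bar\delta\big)-\big(\ell(r+1)-8\bar\delta\big)+12\bar\delta\le-D(r)+36\bar\delta\le-\tfrac12D(r).$$

In both cases $E$ is negative, uniformly on compact subsets of $I$. Only a bounded number of turns precede the pairs without lowering the height. This gives $r(s)\le r(0)+C$ with a fixed $C$. If there are infinitely many turns, it also gives $r\to-\infty$. ∎

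### B. Proof of Lemma 4

We use the following properties of the fixed point index [15]. Consider planar maps defined on open sets and depending continuously on a parameter in a compact rectangle. Suppose that the set of all pairs (parameter, fixed point) is compact, and let $A$ be a relatively open and closed subset of it. Then the index of the slice of $A$ over a parameter does not depend on the parameter, and it is zero if the slice is empty. A map that sends a closed rectangle into its interior has total index $1$ on that rectangle.

Restrict $y$ to a segment from $0$ to a unit vector, and identify this segment with $[0,1]$. On $|p|=2$ the input does not act on $p$, and on $|w|=2$ it does not act on $w$. By (P1), the square $[-2,2]^2$ of values of $(p,w)$ and its interior are forward invariant. After one turn, the state is in the interior. We work in this square, where $\chi=1$.

For a point $\xi=(y,p,w,r)$ of the section $\tau=0$, write $(y,p_k,w_k,r_k)$ for its $k$th return, when it exists. Since $\tau'=1$ near the section, returns are continuous on open domains.

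Let $\mathcal U$ be the set of $\xi$ with $(p,w)\in(-2,2)^2$ that have two returns and satisfy
$$w<-\tfrac12,\qquad w_1>\tfrac12,\qquad r_2<r .$$
It is relatively open. A *loop* is a point of $\mathcal U$ with $(p_2,w_2)=(p,w)$. Loops are the fixed points of the planar maps $(p,w)\mapsto(p_2,w_2)$, with parameter $(y,r)$.

**Step 1: compactness.** Suppose that $(p_2,w_2)=(p,w)$ and that the three inequalities hold weakly. Let $\Delta_1,\Delta_2$ be the two tolls. By (6),
$$r_1-r=h(w_1)+1+\lambda\gamma\varphi(p)+\Delta_1,\qquad r_2-r_1=h(w)-1-\varphi(p_1)+\Delta_2 .$$
Thus $r_2\le r$ gives
$$h(w)+h(w_1)+\lambda\gamma\varphi(p)+\Delta_1+\Delta_2\le\varphi(p_1)\le1.\tag{10}$$
It follows that $1\le r_1-r\le2$, and that the height stays in $[r-1,r+2]$ during both turns. Since $h(\pm1/2)=2$, it also follows that $w\neq-1/2$ and $w_1\ne1/2$.

Let $\mathcal L_j$ be the set of loops with $R\le r\le R+2(N-j)$, for $0\le j\le N$. The two turns of any loop in $\mathcal L_0$ lie in $K$. Their durations are bounded, since otherwise a limit solution would stay in $K$ forever.

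A limit of points of $\mathcal L_0$ therefore has two returns, satisfies $(p_2,w_2)=(p,w)$, and satisfies the weak inequalities. Its $(p,w)$ lies in the open square, and the inequalities for $w$ and $w_1$ are strict by (10). The equality $r_2=r$ would give a periodic solution in $K$, which is excluded. So the limit is a loop, and every $\mathcal L_j$ is compact.

**Step 2: the index at $y=1$.** Here $Y_1=0$ and $\gamma=0$, so the motion is given by $Y[c_0,\delta_0]$ whatever the feedback. By (P3), every loop satisfies
$$2\delta_0\le p-c_0\le4\delta_0,\qquad2\delta_0\le c_0-p_1\le4\delta_0,\qquad-\tfrac54\le w\le-\tfrac34.\tag{11}$$
Again by (P3), the second return maps the rectangle
$$[c_0+\delta_0,\,c_0+5\delta_0]\times[-\tfrac32,-\tfrac12]$$
into its interior. On this rectangle, $w_1\ge3/4$ and $r_2-r=-\varphi(p_1)<0$. Its fixed points are therefore exactly the loops, and their total index is $1$ for every $r$.

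Call a subset of $\mathcal L_j$ *essential* if it is open and closed in $\mathcal L_j$ and contains all points of $\mathcal L_j$ with $y=1$. By continuation, every slice of an essential set over a parameter $(y,r)$ has index $1$.

**Step 3: non-crossing.** There are no loops $\xi,\zeta$ with
$$y(\zeta)=y(\xi),\qquad r(\zeta)=r_1(\xi),\qquad p(\zeta)=p_1(\xi).\tag{12}$$
Indeed, during stage 1 the variables $y,p,r$ are frozen and $\tau'=1$. Under (12), the first turn of $\zeta$ and the second turn of $\xi$ would solve the same smooth scalar equation for $w$. The former goes from negative to positive values, and the latter from positive to negative values. They would meet, contrary to uniqueness.

**Step 4: a chain of loops.** We construct essential sets $A_j\subset\mathcal L_j$, starting with $A_0=\mathcal L_0$. Given $A_j$ and $\xi\in\mathcal L_{j+1}$, let $J(\xi)$ be the index of
$$\{\zeta\in A_j:\ y(\zeta)=y(\xi),\ \ r(\zeta)=r_1(\xi),\ \ p(\zeta)>p_1(\xi)\}.\tag{13}$$
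By Step 1, $r_1(\xi)$ lies in the range of heights of $\mathcal L_j$.

By Step 3, the compact set $A_j$ misses the line $p=p_1(\xi)$ over the parameter $(y(\xi),r_1(\xi))$. It then misses a strip around that line over all nearby parameters. Hence $J$ is well defined and, by continuation, locally constant on $\mathcal L_{j+1}$.

If $y(\xi)=1$, then (11) shows that (13) is the whole slice, so $J(\xi)=1$. Thus $A_{j+1}=\{J=1\}$ is essential.

The slice of $A_N$ over $(y,r)=(0,R)$ has index $1$, so it contains a loop $\xi^0$. The set (13) is nonempty whenever $J=1$. We therefore obtain successively loops $\xi^j\in A_{N-j}$, $0\le j\le N$, all with $y=0$, such that
$$p(\xi^{j+1})>p_1(\xi^j).$$
Since $\gamma(0)=1$ and $\varphi$ is nondecreasing, (10) gives
$$\varphi(p(\xi^{j+1}))\ge\varphi(p_1(\xi^j))\ge\lambda\,\varphi(p(\xi^j))+\Delta_1(\xi^j).$$
As $0\le\varphi\le1$, iteration yields
$$\sum_{j=0}^{N-1}\lambda^{N-1-j}\,\Delta_1(\xi^j)\le1 .$$
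Some loop $\xi^j$ thus has $\Delta_1\le1/N$. If $\lambda=2$ we can take $j=0$, because $2^{1-N}\le1/N$. That loop starts at height $R$.

**Step 5: a small toll takes a long time.** Follow the chosen loop while $\tau\in[3.25,3.75]$. There $\tau'=\kappa(\varphi(p))$ and $r'=\varphi(p)\tau'$.

The advance of $\tau$ made while $\varphi(p)>4/N$ is at most $1/4$, since the toll is at most $1/N$. So an advance of at least $1/4$ is made at speed at most $\kappa(4/N)$. This takes normalized time at least $\Theta_N$. By Step 1, the loop stays in $K$ throughout. If it starts at height $R$, it stays in $\{R-1\le r\le R+2\}$. ∎

### C. Proof of Theorem 2, (i)⇒(ii)

Let $v$ be sector-robust with constant $\epsilon$. Let $\bar v$ be its mollification of radius $\epsilon$, which is bounded and globally Lipschitz. The field $F=X_0+X\bar v$ is bounded and uniformly continuous.

For $\epsilon_1>0$, call an absolutely continuous curve an *$\epsilon_1$-curve* if $|\xi'-F(\xi)|\le\epsilon_1$ almost everywhere. Every $\epsilon$-curve is an $\epsilon$-solution for $v$, so $\epsilon$-curves satisfy (S1) and (S2).

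**Gluing.** Put $s_0=2/(\sup|F|+\epsilon)$. Partition $S$ into finitely many cells, so small that the following holds. If an $\epsilon/2$-curve has duration at least $s_0$, its endpoint can be moved to any point of the same cell and height. The result is an $\epsilon$-curve with the same starting point and the same heights.

Such a partition exists. During the last $s_0$ units of time, apply to $\theta$ a path of rotations starting at the identity. Its size and speed tend to zero with the diameter of the cells, and $F$ is bounded and uniformly continuous.

**Layers of equal type.** By the Arzelà–Ascoli theorem, there are heights $\rho_0>\rho_1>\cdots$, with $\rho_0\le R_0-1$ and gaps of at least $4$, such that
$$\sup\|X\|\cdot\big|\bar v(\theta,\rho_i+z)-\bar v(\theta,\rho_j+z)\big|\le\epsilon/2\qquad(\theta\in S,\ |z|\le1)\tag{14}$$
for all $i,j$.

For $i<j$, define the layer $W_{ij}=\{\rho_j-1\le r\le\rho_i+1\}$. A *passage* through it is an $\epsilon/2$-curve that starts at height $\rho_i-1$ (from above) or $\rho_j+1$ (from below), and stops when it first reaches the boundary of $W_{ij}$. Every passage lasts at least $s_0$.

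The *label* of a passage records its starting side, starting cell, exit side and exit cell. The *type* of $W_{ij}$ is the set of labels of all its passages. There are finitely many possible types. By Ramsey's theorem for pairs, we may pass to a subsequence of the $\rho_j$ for which all layers $W_{ij}$ have the same type.

**The periodic feedback.** Put $a=\rho_0-\rho_1$. Define a smooth $a$-periodic function $\tilde v$ as follows. For $\rho_1+1\le r\le\rho_0-1$, let it equal $\bar v$. For $|r-\rho_0|\le1$, let it pass from $\bar v(\theta,r)$ to $\bar v(\theta,r-a)$ by smooth convex interpolation. By (14), solutions for $\tilde v$ are $\epsilon/2$-curves as long as they lie in $W_{01}$.

Take any solution for $\tilde v$. By (S2) and periodicity, it cannot stay forever in one of the translates $W_{01}-ka$, $k\in\mathbb Z$. After a finite time, it is therefore an infinite concatenation of translated passages through $W_{01}$. Let $k_0,k_1,\dots$ be the indices of the successive translates. An exit through the bottom increases the index by $1$, and the next passage starts from above. An exit through the top decreases it by $1$, and the next passage starts from below.

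By (S1), there is $J\ge1$ such that $\epsilon$-curves starting at or below $\rho_J$ remain below $\rho_1$. Translating the solution by a multiple of $a$, we may assume that $k_0=J$.

As long as $k_l\ge1$, replace the $l$th passage by a passage through $W_{k_l,k_l+1}$ with the same label. This is possible because the types agree. Each replacement ends in the cell and at the height where the next one starts. Gluing them gives an $\epsilon$-curve that starts at or below $\rho_J$.

The index never reaches $0$. Otherwise this curve would leave $W_{12}$ through its top, at height $\rho_1+1$, contrary to the choice of $J$. The construction therefore continues indefinitely and gives an $\epsilon$-curve on $[0,\infty)$. By (S2), its height tends to $-\infty$, so $k_l\to\infty$.

Thus every solution for $\tilde v$ has $\inf r=-\infty$. By Lemma 2, the feedback $u_i=e^{\nu_ir}\tilde v_i$, with $u(0)=0$, is a global stabilizer. It is $\mathfrak d$-homogeneous with step $a$, smooth away from the origin, and continuous at the origin. ∎
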